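# The number of inner iterations needed by the modulus-based method for symmetric positive-definite implicit complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inner-outer modulus-based method of Wang, Cao and Shi, every inner loop is restarted from the residual $Au^{(k)}+q$. We ask how long the inner loops must then be. Let $A$ be symmetric positive-definite with spectrum in $[\mu_{\min},\mu_{\max}]$, and use the trivial splitting $F=A$ and the parameter matrix $\omega I$, where $\mu_{\min}\le\omega\le\mu_{\max}/2$. Put $a=\mu_{\max}/\omega$, $b=\omega/\mu_{\min}$ and $\ell_*=\max\{a,\min\{a^3,b\}\}$. We prove that $O(\ell_*\log^2a)$ inner steps give global linear convergence if the implicit mapping has a sufficiently small global Lipschitz constant, of the same order as in the known theory. For every inner count below a constant multiple of $\ell_*$, the method fails on some linear complementarity problem of order at most four. In the cubic range it can converge to a vector that is not a solution.

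**MSC:** 65F10; 90C33

**Keywords:** implicit complementarity problem; modulus-based iterative method; inner-outer iteration; restart; convergence

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for a vector $u$ with

$$u-m(u)\ge0,\qquad w:=Au+q\ge0,\qquad (u-m(u))^Tw=0;\tag{1.1}$$

see [1]. The case $m=0$ is the linear complementarity problem (LCP).

Modulus-based methods solve the LCP through a fixed-point equation involving $|x|$. For symmetric positive-definite $A$ with condition number $\kappa$, the method of Dong and Jiang [2] converges for every parameter $\omega>0$. With the best $\omega$ it gains a fixed factor in $O(\sqrt\kappa)$ steps. Bai [3] introduced a splitting $A=F-G$ into the iteration, and Hong and Li [4] used it as the inner loop of a method for (1.1). Wang, Cao and Shi [5] observed that the vector $w^{(k)}$ which starts the inner loop had been left undefined, and set $w^{(k)}=Au^{(k)}+q$. Their proof for positive-definite matrices [5, Theorem 4.2] takes the inner loop long enough for its contraction factor to become negligible. That length is unbounded as the smallest eigenvalue tends to zero.

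Other work treats multisplitting, two-step and modified schemes [6–8], or removes the inner loop [9, 10], and supplies sufficient conditions for convergence. To our knowledge, the following question has not been considered: *how many inner iterations does the restart $w^{(k)}=Au^{(k)}+q$ make necessary?*

We answer it, up to a squared logarithm, for symmetric positive-definite $A$, $F=A$ and $\Omega=\omega I$. For the upper bound, $m$ must be globally Lipschitz, with a bound on its constant that is within a factor $7/2$ of the one in [5]. The lower bound holds already for $m=0$. If the spectrum lies in $[1,\kappa]$, the answer is as follows.

| range of $\omega$ | $[1,\kappa^{1/2}]$ | $[\kappa^{1/2},\kappa^{3/4}]$ | $[\kappa^{3/4},\kappa/2]$ |
|---|---|---|---|
| worst-case inner count, up to a factor $O(\log^2(\kappa/\omega))$ | $\kappa/\omega$ | $\omega$ | $(\kappa/\omega)^3$ |

The count is not monotone in $\omega$, although the restart amplifies errors less as $\omega$ grows. In the third range it is independent of the smallest eigenvalue and can be arbitrarily smaller than the count given by the contraction argument.

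The inner iteration is an instance of Peaceman–Rachford splitting [11], and the energy identities (3.3) and (4.2) below are standard for that method. Without strong monotonicity its iterates need not converge, although their averages do [12]. The restart, however, uses the last iterate. Our main tool bounds that iterate in terms of the energy dissipated in the current inner loop.

Section 2 fixes the assumptions, and Section 3 describes the method. Section 4 contains the upper bounds, the counterexamples and the main result, Theorem 4.4. Section 5 concludes.

## 2 Preliminaries

We write $x\cdot y=x^Ty$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A^2=x\cdot Ax$. The operations $|x|$, $\min(x,y)$ and $x_\pm=(|x|\pm x)/2$ act componentwise. The symbol $\log$ denotes the logarithm to base $2$.

Throughout, $A$ is symmetric with spectrum in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$, and

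$$a=\frac{\mu_{\max}}\omega\ge2,\qquad b=\frac{\omega}{\mu_{\min}}\ge1,\qquad \kappa=ab,\qquad \eta=\frac{\max\{a,b\}-1}{\max\{a,b\}+1}.$$

Thus $\|(\omega I+A)^{-1}(\omega I-A)\|\le\eta$. We also assume

$$\|m(u)-m(v)\|\le\lambda\|u-v\|\qquad\text{for all }u,v\in\mathbb R^n.$$

The componentwise bound $|m(u)-m(v)|\le N|u-v|$ of [5] gives this with $\lambda=\|N\|$, and the condition used there is $\lambda<(1-\eta)/(3-\eta)$. We impose the Lipschitz bound on all of $\mathbb R^n$ because the iterates can leave the feasible set $V=\{u:u\ge m(u),\ Au+q\ge0\}$.

The next lemma is known; see [13] for a sharper version.

**Lemma 2.1** *If $\lambda\sqrt\kappa<1$, and in particular if $\lambda<(1-\eta)/(1+\eta)$, then (1.1) has a unique solution.*

*Proof* Let $U(c)$ solve (1.1) with $m$ replaced by the constant vector $c$, and put $y=U(c)-U(c')$. Complementarity gives $(y-(c-c'))\cdot Ay\le0$, so $\|y\|_A\le\|c-c'\|_A$. Hence $U\circ m$ has Lipschitz constant at most $\lambda\sqrt\kappa$, and Banach's theorem applies. Finally, $(1-\eta)/(1+\eta)=1/\max\{a,b\}\le\kappa^{-1/2}$. □

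## 3 The modulus-based iteration method for ICP

We study [5, Method 3.2] with $F=A$, $\Omega=\omega I$ and $\ell\ge1$ inner steps. Dividing $A$ and $q$ by $\omega$ and rescaling $x$ leaves $u^{(k)}$ unchanged. We may therefore take $\omega=1$ and set the scaling constant $\gamma$ of [5] equal to $2$. From now on,

$$\sigma(A)\subset[1/b,a],\qquad \|I-A\|\le a-1,\qquad C:=(I+A)^{-1}(I-A),\qquad \|C\|\le\eta .$$

**Method 3.1** *Choose $u^{(0)}$. Given $u=u^{(k)}$, put $\tilde q=q+Am(u)$ and compute*

1. $x^0=u-m(u)-(Au+q)$;
2. $(I+A)x^{j+1}=(I-A)|x^j|-2\tilde q$ *for* $j=0,\dots,\ell-1$;
3. $u^{(k+1)}=x^\ell_++m(u)$.

As in [5], convergence refers to the infinite sequence $\{u^{(k)}\}$, without a stopping test.

Fix one outer step and, for the analysis, continue the recursion in step 2 for all $j\ge0$. Define

$$z^j=x^j_+,\quad w^j=x^j_-,\quad p^{j+1}=(I+A)^{-1}(|x^j|-\tilde q),\quad v^{j+1}=Ap^{j+1}+\tilde q .$$

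Then

$$z^j+w^j=p^{j+1}+v^{j+1},\qquad z^{j+1}-w^{j+1}=p^{j+1}-v^{j+1}.\tag{3.1}$$

With $d=\|x^1-x^0\|$, we also have

$$x^{j+1}-x^j=2(w^j-v^{j+1}),\qquad \|x^{j+1}-x^j\|\le\eta^jd.\tag{3.2}$$

Put $R_j(s)=\|x^{j+s}-x^j\|^2$ and $\Gamma_{j,k}=z^j\cdot w^k+z^k\cdot w^j\ge0$. Applying $\|y+y'\|^2-\|y-y'\|^2=4y\cdot y'$ to differences of the relations (3.1) gives

$$R_j(s)-R_{j+1}(s)=4\Gamma_{j,j+s}+4\|p^{j+s+1}-p^{j+1}\|_A^2.\tag{3.3}$$

Hence $R_j(s)$ is nonincreasing in $j$. Since $\|Ay\|^2\le a\|y\|_A^2$ and $\|A(I+A)^{-1}\|\le1$, we obtain

$$4\sum_{i\ge j}\Gamma_{i,i+s}\le R_j(s),\qquad \sum_{i>j}\|v^{i+s}-v^i\|^2\le\frac a4R_j(s),\qquad \sup_{i>j}\|v^{i+s}-v^i\|^2\le R_j(s).\tag{3.4}$$

## 4 Convergence analysis

Let $u^*$ solve (1.1), and put $z^*=u^*-m(u^*)$, $w^*=Au^*+q$ and $x^*=z^*-w^*$. For the outer step from $u=u^{(k)}$ to $u'=u^{(k+1)}$, let $\xi=m(u)-m(u^*)$ and

$$\hat z^j=z^j-z^*+\xi,\quad \hat w^j=w^j-w^*,\quad \hat p^j=p^j-z^*+\xi,\quad \hat v^j=v^j-w^*.$$

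These vectors again satisfy (3.1). Moreover,

$$\hat v^j=A\hat p^j,\qquad \hat z^0-\hat w^0=(I-A)(u-u^*),\qquad \hat z^\ell=u'-u^*,$$

and

$$\hat z^j\cdot\hat w^k=z^j\cdot w^k-z^j\cdot w^*-z^*\cdot w^k+\xi\cdot\hat w^k.\tag{4.1}$$

Introduce the nonnegative numbers

$$D_j=\|\hat z^j-\hat w^j\|^2,\quad E_j=\|\hat p^j\|_A^2,\quad \Gamma_j=z^j\cdot w^*+z^*\cdot w^j+|\xi\cdot\hat w^j|,\quad \delta_j=4\Gamma_j+4E_{j+1}.$$

Note that $\|\hat v^j\|^2\le aE_j$. By (3.1), $D_j-D_{j+1}=-4\hat z^j\cdot\hat w^j+4E_{j+1}$. Thus (4.1) yields

$$|D_j-D_{j+1}|\le\delta_j\le D_j-D_{j+1}+8|\xi\cdot\hat w^j|.\tag{4.2}$$

We first record what the contraction argument of [4, 5] gives. We have $\hat z^j+\hat w^j=|x^j|-|x^*|+\xi$ and $\hat z^j-\hat w^j=x^j-x^*+\xi$. Therefore $\|\hat z^j+\hat w^j\|\le D_j^{1/2}+2\|\xi\|$, and so

$$D_{j+1}^{1/2}\le\eta\bigl(D_j^{1/2}+2\|\xi\|\bigr),\qquad \|\hat z^\ell\|\le D_\ell^{1/2}+\|\xi\|.\tag{4.3}$$

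Summing the geometric series and using Lemma 2.1 proves the following statement.

**Theorem 4.1** *If $\chi:=(a-1)\eta^\ell+\lambda\frac{1+\eta}{1-\eta}<1$, then (1.1) has a unique solution $u^*$, and Method 3.1 satisfies $\|u^{(k+1)}-u^*\|\le\chi\|u^{(k)}-u^*\|$ for every $u^{(0)}\in\mathbb R^n$.*

For large $a$, this requires $\ell$ to be of order $\max\{a,b\}\log a$. We now remove the dependence on $b$.

### 4.1 The case of long inner loops

Set

$$\Delta=\sum_{j=0}^{\ell-1}\delta_j,\qquad B=\Delta+d^2,\qquad \bar R_j(s)=\max_{1\le i\le s}R_j(i).$$

The first lemma uses the symmetry of $A$ to compare inner iterates that are an even number of steps apart.

**Lemma 4.1** *If $s\ge2$ is even, $j_0,K\ge1$ and $j_0+K+s\le\ell$, then*

$$K\,R_{j_0+K}(s)\le(2s+3a)\Delta+\frac s2\,\bar R_{j_0}(s).$$

*Proof* For $j,k\ge1$ let $H(j,k)=\hat p^j\cdot\hat p^k-\hat v^j\cdot\hat v^k$. Since $A$ is symmetric, $\hat p^j\cdot\hat v^k=\hat v^j\cdot\hat p^k$. Hence

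$$H(j,k)=(\hat p^j-\hat v^j)\cdot(\hat p^k+\hat v^k)=(\hat z^j-\hat w^j)\cdot(\hat z^{k-1}+\hat w^{k-1}).$$

Using $H(j+1,k)=H(k,j+1)$ and (4.1), we get

$$|H(j,k+1)-H(j+1,k)|=2|\hat z^j\cdot\hat w^k-\hat z^k\cdot\hat w^j|\le2(\Gamma_{j,k}+\Gamma_j+\Gamma_k).$$

Write $s=2r$ and telescope along an antidiagonal:

$$|H(j,j+s)-H(j+r,j+r)|\le2\sum_{i=0}^{r-1}\Gamma_{j+i,\,j+s-1-i}+2\sum_{i=j}^{j+s-1}\Gamma_i.\tag{4.4}$$

Next, $(p^{j+s}-p^j)\cdot(v^{j+s}-v^j)\ge0$ gives

$$\begin{aligned}R_j(s)&\le\|p^{j+s}-p^j\|^2+\|v^{j+s}-v^j\|^2\\&\le H(j,j)+H(j+s,j+s)-2H(j,j+s)+4\|\hat v^j\|^2+4\|\hat v^{j+s}\|^2.\end{aligned}$$

We insert (4.4), the identity $H(i,i)=D_i+2E_i-2\|\hat v^i\|^2$, and the bound $D_j+D_{j+s}-2D_{j+r}\le\sum_{i=j}^{j+s-1}\delta_i$ from (4.2). The result is

$$R_j(s)\le2\sum_{i=j}^{j+s-1}\delta_i+4a(E_j+E_{j+r}+E_{j+s})+4\sum_{i=0}^{r-1}\Gamma_{j+i,\,j+s-1-i}.$$

Sum over $j_0\le j<j_0+K$. The left side is at least $KR_{j_0+K}(s)$. The first two terms on the right contribute at most $2s\Delta$ and $3a\Delta$. By (3.4), each of the $r$ values of $i$ in the last term contributes at most $\bar R_{j_0}(s)$. □

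We now bound the amount by which the restart can enlarge the error. The idea of reaching the last iterate through averages over shrinking final segments is borrowed from the analysis of subgradient methods [14].

**Lemma 4.2** *If $\ell\ge2$ and $\ell\ge32a\log\ell$, then*

$$\|A(u'-u^*)\|^2\le\frac{36a^3\log^2\ell}{\ell}\,B .$$

*Proof* Put $L=\log\ell$. The hypotheses imply $L\ge9$. Let $S$ be the largest power of two not exceeding $\ell/(16L)$, so that $S>\ell/(32L)\ge a$.

*Step 1: a uniform bound for all lags up to $S$.* Let $j\ge1$ and $j+3S\le\ell$. Lemma 4.1 with $K=2S$ gives $R_{j+2S}(s)\le\frac52\Delta+\frac14\bar R_j(S)$ for even $s\le S$. For odd $s$, (3.2) gives $R_i(s)\le2R_i(s-1)+2d^2$. Hence

$$\bar R_{j+2S}(S)\le5B+\tfrac12\bar R_j(S).$$

Since $\bar R_1(S)\le S^2d^2$, applying this $2\log S$ times yields

$$\bar R_{j_0}(S)\le11B,\qquad j_0:=1+4S\log S\le1+\ell/4 .$$

*Step 2: a better bound for short lags.* Apply Lemma 4.1 with this $j_0$ and $K=\lceil\ell/4\rceil$. As $j_0+K\le\ell-2S$, we obtain

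$$R_j(s)\le(30s+12a)B/\ell\qquad\text{for even }s\le S\text{ and }j\ge\ell-2S.\tag{4.5}$$

*Step 3: the last iterate.* Put $\varepsilon=(aB/\ell)^{1/2}$ and

$$Y(s)^2=\frac1s\sum_{j=\ell-s+1}^{\ell}\|\hat v^j\|^2,\qquad W(s)^2=\frac1s\sum_{j=\ell-s+1}^{\ell}\|v^j-v^{j-s}\|^2 .$$

Writing $\hat v^j=\frac12(\hat v^j+\hat v^{j-s})+\frac12(v^j-v^{j-s})$ shows that $Y(s)\le Y(2s)+\frac12W(s)$. For $s=2,4,8,\dots,S/2$, (3.4) and (4.5) give

$$W(s)^2\le\min\Bigl\{1,\frac a{4s}\Bigr\}R_{\ell-2s}(s)\le19.5\,\varepsilon^2 .$$

Also $Y(S)^2\le a\Delta/(4S)\le8L\varepsilon^2$. There are at most $L$ dyadic scales, so

$$Y(2)\le(\sqrt{8L}+2.25L)\varepsilon\le3.25L\varepsilon .$$

Consequently $\|\hat v^{\ell-1}\|$ and $\|\hat v^\ell\|$ are at most $5L\varepsilon$. By (3.4) and (4.5), $\|v^{\ell+1}-v^{\ell-1}\|^2\le R_{\ell-2}(2)\le42\varepsilon^2$, so $\|\hat v^{\ell+1}\|\le6L\varepsilon$.

Finally, (3.1) gives

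$$2A\hat z^\ell=(I-A)\hat v^\ell+(I+A)\hat v^{\ell+1}.$$

Therefore $\|A\hat z^\ell\|\le6aL\varepsilon$. □

**Theorem 4.2** *Let $\lambda\le(1-\eta)/7$, $\ell\ge2$ and $\ell\ge6000\,a^3\log^2\ell$. Then (1.1) has a unique solution $u^*$, and for every $u^{(0)}\in\mathbb R^n$ Method 3.1 satisfies*

$$\|u^{(k)}-u^*\|^2\le4a^2\Bigl(\frac{3+\eta^\ell}{4}\Bigr)^k\|u^{(0)}-u^*\|^2 .$$

*Proof* Lemma 2.1 gives existence and uniqueness. Let $t=\eta^\ell$. If $t\le1/(2a)$, Theorem 4.1 applies with $\chi\le11/14$, and $\chi^2<3/4$. Assume therefore that $t>1/(2a)$. Then

$$\Lambda:=\sum_{j<\ell}\eta^j=\frac{1-t}{1-\eta}\ge\frac{\ell}{2a},\qquad\text{so}\qquad \Lambda^2\ge a\ell\ge10.\tag{4.6}$$

*Step 1: a Lyapunov function.* Define

$$\varrho(u)=\|\min(u-m(u^*),Au+q)\|,\qquad \Psi(u)=\|(I-A)(u-u^*)\|^2+\varrho(u)^2 .$$

The identity $y=(y-y')_++\min(y,y')$, applied to $y=u-m(u^*)$ and $y'=Au+q$, shows that $\|u-u^*\|\le\|(I-A)(u-u^*)\|+\varrho(u)$. Also $\varrho(u)^2\le(1+a^2)\|u-u^*\|^2$. Thus

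$$\tfrac12\|u-u^*\|^2\le\Psi(u)\le2a^2\|u-u^*\|^2.\tag{4.7}$$

In the current outer step, $\Psi(u)=D_0+\varrho(u)^2$. For the new iterate we have

$$\begin{aligned}\|(I-A)\hat z^\ell\|^2&\le\|\hat z^\ell\|^2+\|A\hat z^\ell\|^2,\\ \varrho(u')^2=\|\min(z^\ell+\xi,\,w^*+A\hat z^\ell)\|^2&\le2z^\ell\cdot w^*+4\|\xi\|^2+4\|A\hat z^\ell\|^2,\\ \|\hat z^\ell\|^2+2z^\ell\cdot w^*&\le D_\ell+\|\xi\|^2 .\end{aligned}$$

The second line uses $\|\min(z^\ell,w^*)\|^2\le z^\ell\cdot w^*$. The third uses (4.1) and $2\xi\cdot\hat w^\ell\le\|\xi\|^2+\|\hat w^\ell\|^2$. Adding the three lines and applying Lemma 4.2, we get

$$\Psi(u')\le D_\ell+5\|A\hat z^\ell\|^2+5\|\xi\|^2\le D_\ell+\tfrac1{32}B+5\|\xi\|^2.\tag{4.8}$$

*Step 2: an estimate of $B$.* Put $p^0=u-m(u)$ and $v^0=Au+q=Ap^0+\tilde q$. Then

$$(I+A)x^0=(I-A)(p^0+v^0)-2\tilde q,\qquad |x^0|=p^0+v^0-2\min(p^0,v^0).$$

Hence $x^1-x^0=-2C\min(p^0,v^0)$, and $d\le2\varrho(u)+2\|\xi\|$.

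By (3.2), $\|\hat w^j\|\le\frac12\eta^jd+\|\hat v^{j+1}\|$. The Cauchy–Schwarz inequality then gives $\sum_{j<\ell}\|\hat w^j\|\le\frac12\Lambda d+\frac12(a\ell\Delta)^{1/2}$. Summing (4.2), we find

$$\begin{aligned}\Delta&\le D_0-D_\ell+4\|\xi\|\Lambda d+4\|\xi\|(a\ell\Delta)^{1/2}\\&\le D_0-D_\ell+\tfrac12d^2+\tfrac12\Delta+8(\Lambda^2+a\ell)\|\xi\|^2 .\end{aligned}$$

Together with (4.6) and the bound on $d$, this yields

$$B\le2(D_0-D_\ell)+16\varrho(u)^2+48\Lambda^2\|\xi\|^2 .$$

*Step 3: contraction.* Substituting into (4.8) gives

$$\Psi(u')\le\tfrac1{16}D_0+\tfrac{15}{16}D_\ell+\tfrac12\varrho(u)^2+2\Lambda^2\|\xi\|^2 .$$

By (4.3), $D_\ell^{1/2}\le tD_0^{1/2}+2\Lambda\|\xi\|$, and convexity gives $D_\ell\le tD_0+4\Lambda^2\|\xi\|^2/(1-t)$. By (4.7), $\|\xi\|^2\le2\lambda^2\Psi(u)$. Therefore

$$\Psi(u')\le\Bigl(\frac{1+t}2+\frac{12\lambda^2(1-t)}{(1-\eta)^2}\Bigr)\Psi(u)\le\frac{3+t}4\,\Psi(u).$$

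The assertion follows from (4.7). □

### 4.2 The case of short inner loops

In this subsection $m=0$, so every Lipschitz condition holds and $u^*=z^*$. Method 3.1 becomes

$$x^0-x^*=(I-A)(u-z^*),\qquad x^{j+1}-x^*=C(|x^j|-|x^*|),\qquad u'=x^\ell_+.\tag{4.9}$$

Each example is specified by $A$, $z^*$ and $w^*$, with $q=w^*-Az^*$.

**Theorem 4.3**

(a) *If $(a-1)^{\ell+1}\ge(a+1)^\ell$, there are an LCP of order two, with $A$ symmetric and $\sigma(A)\subset[1/b,a]$, and a vector $u^{(0)}\in V$ for which Method 3.1 does not converge to the solution.*

(b) *If $625a\le\ell\le\min\{10^{-6}a^3,\ b/6\}$, there are an LCP of order four, with $A$ symmetric and $\sigma(A)\subset[1/b,a]$, and a vector $u^{(0)}\in V$ for which Method 3.1 converges to a vector that is not the solution.*

*In both cases the solution is strictly complementary.*

*Proof* (a) Write $[g,h]=(g+h,g-h)^T$. Let $A[g,h]=[g,ah]$, $z^*=[1,0]$ and $w^*=0$. Then $C[g,h]=[0,-ch]$, where $c=(a-1)/(a+1)$.

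Suppose $u=[g,t]$ with $(a-1)|t|\ge1$. Then $x^0=[1,(1-a)t]$ and $|x^0|=[(a-1)|t|,-\operatorname{sgn}t]$, so $x^1=[1,c\operatorname{sgn}t]$. This vector and all later inner iterates are positive. Hence $u'=[1,t']$ with $|t'|=c^\ell$, and $(a-1)|t'|\ge1$ by hypothesis.

The vector $u^{(0)}=[1+a,1]$ is feasible, because $Au^{(0)}+q=(2a,0)^T$. Starting from it, all later iterates have the same positive distance from $z^*$.

(b) The example has a slowly decaying oscillation in the two active coordinates, which leaves an error of order $\sqrt{a/\ell}$ in the two inactive ones. The restart magnifies that error by a factor of order $a$. The resulting sign changes then restore the oscillation.

*Step 1: the matrix.* Let $\theta=\frac14\sqrt{a/\ell}$. The hypotheses give $\theta\le10^{-2}$, $a\theta\ge250$ and $a\ge25000$. Put

$$\nu=1-\frac1\ell,\quad \nu'=1-\frac4a,\quad \psi=\frac{\theta(\nu-\nu')}{1-\theta^2},\quad c_1=\nu'-\theta\psi,\quad c_2=\nu+\theta\psi .$$

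Then $0<\psi\le5\theta/a$, $\theta\psi\le5/(16\ell)$ and $4/a\le1-c_1\le5/a$. Define

$$C_1=\frac14\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad C_2=\begin{pmatrix}-c_1&\psi\\ \psi&c_2\end{pmatrix},\qquad A_i=2(I+C_i)^{-1}-I .$$

The matrix $A_1=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ has eigenvalues $1$ and $3$. The eigenvalues of $C_2$ differ from $-c_1$ and $c_2$ by at most $\psi^2/(c_1+c_2)\le\theta\psi$. They therefore lie in $[-\nu',1-1/(3\ell)]$, and $\sigma(A_2)\subset[1/(6\ell),a/2]$.

Let $(T_1,T_2)^T$ be the first column of $I-A_2$. Since $7/a\le\det(I+C_2)\le(1-c_1)(1+c_2)$, we have

$$T_1=2-\frac{2(1+c_2)}{\det(I+C_2)}\le-\frac a3,\qquad 0<T_2=\frac{2\psi}{\det(I+C_2)}\le2\theta.\tag{4.10}$$

Write $[g,h;f,y]=(g+h,\,g-h,\,f+y,\,f-y)^T$. Let $A$ act as $A_1$ on $(g,f)$ and as $A_2$ on $(h,y)$. These coordinates refer to an orthogonal basis of vectors of equal length. Hence $A$ is symmetric, $\sigma(A)\subset[1/b,a]$, and $C$ acts through $C_1$ and $C_2$. Take $z^*=(4,4,0,0)^T$ and $w^*=(0,0,3,5)^T$, so that

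$$x^*=[4,0;-4,1],\qquad |x^*|=[4,0;4,-1].$$

*Step 2: the linear phase.* We claim that if $i\in\{1,2\}$ and

$$x^i-x^*=[0,h;0,y],\qquad |h|\le4,\qquad |y-2|\le\theta,\tag{4.11}$$

then

$$u'=z^*+[0,t';0,0],\qquad (-1)^{\ell-i}t'\in[\theta/2,3\theta].\tag{4.12}$$

As long as the error has the form $[0,h;0,y]$ with $|h|\le4$ and $|y|\le3$, the first two entries of the inner iterate are nonnegative and the last two are nonpositive. An inner step then preserves this form and multiplies $(h,y)^T$ by $C_2\operatorname{diag}(1,-1)$. This matrix has eigenvectors $(\theta,1)^T$ and $(1,\theta)^T$, with eigenvalues $-\nu$ and $-\nu'$.

Under (4.11), $(h,y)=\alpha(\theta,1)+\beta(1,\theta)$ with $1.9\le\alpha\le2.1$ and $|\beta|\le4.1$. After $r$ linear steps the pair is

$$(-1)^r\bigl(\alpha\nu^r(\theta,1)+\beta\nu'^{\,r}(1,\theta)\bigr).$$

Its second entry always has modulus below $3$. Its first entry has modulus at most $4$ by induction, since $4c_1+3\psi\le4$. So all remaining steps are linear. For $r=\ell-i$ we have $e^{-1}\le\nu^r\le1$ and

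$$\nu'^{\,r}\le e^{-2\ell/a}=e^{-1/(8\theta^2)}\le128\,\theta^4 .$$

This proves (4.12).

*Step 3: the first outer step.* Let $u^{(0)}=[16,0;6,0]$. Then $Au^{(0)}+q=(18,18,3,5)^T$, so $u^{(0)}\in V$. We compute

$$x^0=[-2,0;2,1],\qquad |x^0|-|x^*|=[-2,0;-2,2],\qquad x^1-x^*=[0,2\psi;0,2c_2].$$

Thus (4.11) holds with $i=1$.

*Step 4: the later outer steps.* Let $u=z^*+[0,t;0,0]$ with $\theta/2\le|t|\le3\theta$. Write $T_1t=\varsigma M$ with $\varsigma=\pm1$ and $M>0$, and put $\tau=T_2t$. By (4.10), $M\ge40$ and $|\tau|\le6\theta^2$. Then (4.9) gives

$$x^0=[4,\varsigma M;-4,1+\tau],\qquad |x^0|-|x^*|=[M-4,4\varsigma;0,-\tau].$$

Put $M'=(M-4)/4\ge9$ and $(h_1,y_1)^T=C_2(4\varsigma,-\tau)^T$. We have $|h_1|\le4$ and $|y_1|\le4\psi+6\theta^2\le\theta/2$. The vector

$$x^1=[4-M',h_1;M'-4,1+y_1]$$

has its first two entries negative and its last two positive. Hence

$$|x^1|-|x^*|=[M'-8,-h_1;M'-8,2+y_1].$$

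Since $C_1(1,1)^T=0$, it follows that

$$x^2-x^*=[0,h_2;0,y_2],\qquad (h_2,y_2)^T=C_2(-h_1,2+y_1)^T.$$

Here $|h_2|\le4c_1+3\psi\le4$ and $|y_2-2|\le4\psi+2/\ell+\theta/2\le\theta$. Thus (4.11) holds with $i=2$.

By (4.12), for all $k\ge2$ we have $u^{(k)}=z^*+[0,t_k;0,0]$ with $t_k\in J:=(-1)^\ell[\theta/2,3\theta]$. On $J$ the sign $\varsigma$ is constant, and $t$ affects $t'$ only through $\tau$, by way of matrices of norm at most one. So $t\mapsto t'$ maps $J$ into itself with Lipschitz constant at most $2\theta$. Consequently $t_k$ converges to a point of $J$, and $0\notin J$. □

### 4.3 The worst-case number of inner iterations

**Theorem 4.4** *Let $a\ge2$, $b\ge1$ and*

$$\ell_*=\max\{a,\ \min\{a^3,b\}\}.$$

*There are absolute constants $c_0,C_0>0$ with the following properties.*

(i) *If $\ell\ge C_0\ell_*\log^2a$, then Method 3.1 converges R-linearly to the unique solution of (1.1). This holds for every symmetric $A$ with $\sigma(A)\subset[1/b,a]$, every $q$, every $m$ with global Lipschitz constant $\lambda\le(1-\eta)/7$, and every $u^{(0)}$.*

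(ii) *If $1\le\ell\le c_0\ell_*$, then it fails to converge to the solution for some such problem with $m=0$, $n\le4$ and $u^{(0)}\in V$.*

(iii) *If $b\le a$, then it converges to the solution for all such problems with $m=0$ and all $u^{(0)}\in V$ if and only if $(a-1)^{\ell+1}<(a+1)^\ell$.*

*Proof* (i) Take $C_0=10^7$. If $b<a^3$, then $\ell_*=\max\{a,b\}$ and $\eta^\ell\le e^{-2\ell/\ell_*}\le1/(2a)$, so Theorem 4.1 applies.

If $b\ge a^3$, put $\ell_0=C_0a^3\log^2a$. Then $\log\ell_0\le29\log a$, so $\ell_0\ge6000a^3\log^2\ell_0$. Since $\ell/\log^2\ell$ increases for $\ell\ge8$, Theorem 4.2 applies to every $\ell\ge\ell_0$.

(ii) We have $\left(\frac{a-1}{a+1}\right)^\ell\ge e^{-2\ell/(a-1)}$. Hence there is an absolute constant $a_0$ such that the hypothesis of Theorem 4.3(a) holds whenever $a\ge a_0$ and $\ell\le625a$. Let $c_0=\min\{10^{-6},a_0^{-3}\}$. From $1\le\ell\le c_0\ell_*\le c_0a^3$ we get $a\ge a_0$, which settles the case $\ell\le625a$. If $\ell>625a$, then $\ell_*>a$. Thus $\ell_*=\min\{a^3,b\}$, and Theorem 4.3(b) applies.

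(iii) Here $\eta=(a-1)/(a+1)$, so the claim follows from Theorems 4.1 and 4.3(a). □

**Remark 4.1** For the classical choice $\omega=\sqrt{\mu_{\min}\mu_{\max}}$, part (iii) gives a threshold asymptotic to $\frac14\sqrt\kappa\ln\kappa$. When $F=A$, every $\omega>0$ is admissible in [5, Theorem 4.2]. Part (ii) therefore shows that the restriction to long inner loops, which appears in the proof of that theorem but not in its statement, is essential.

**Remark 4.2** Short inner loops lose the $O(\sqrt\kappa)$ complexity of the modulus method. Suppose $\ell\le c_0\sqrt\kappa$, and suppose $\omega$ is such that Method 3.1 solves every LCP in the class. By (ii), $\ell_*<\ell/c_0\le\sqrt\kappa$. This forces $b>\sqrt\kappa$ and $a^3<\ell/c_0$, so $b>\kappa(c_0/\ell)^{1/3}$.

Now take the scalar problem $A=1/b$ with $0<u^*<u^{(0)}$. Each outer step multiplies the error by $(1-1/b)\left(\frac{b-1}{b+1}\right)^\ell$. A fixed error reduction thus costs at least a constant times $\kappa/\ell^{1/3}$ inner steps.

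This loss is caused by the restart alone. If $m=0$ and $w^{(k)}$ is taken to be $x^\ell_-$ from the preceding inner loop, the method reduces to that of [2], which converges for all $\ell$ and $\omega$.

## 5 Conclusions

For symmetric positive-definite $A$, $F=A$, $\Omega=\omega I$ with $\mu_{\min}\le\omega\le\mu_{\max}/2$, and $\lambda\le(1-\eta)/7$, the residual restart requires $\max\{a,\min\{a^3,b\}\}$ inner iterations in the worst case, up to absolute constants and a factor $\log^2a$. For the LCP with $\omega\le\sqrt{\mu_{\min}\mu_{\max}}$, the threshold is exact.

The constants have not been optimized, and the cubic law is an asymptotic worst-case statement rather than a tuning rule. We have not determined whether a logarithmic factor is needed in the cubic range, and we have not treated splittings with $G\ne0$.

## References

1. Pang, JS: The implicit complementarity problem. In: Nonlinear Programming 4, pp. 487-518. Academic Press, New York (1981)
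2. Dong, J-L, Jiang, M-Q: A modified modulus method for symmetric positive-definite linear complementarity problems. Numer. Linear Algebra Appl. **16**, 129-143 (2009)
3. Bai, Z-Z: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **17**, 917-933 (2010)
4. Hong, J-T, Li, C-L: Modulus-based matrix splitting iteration methods for a class of implicit complementarity problems. Numer. Linear Algebra Appl. **23**, 629-641 (2016)
5. Wang, A, Cao, Y, Shi, Q: Convergence analysis of modulus-based matrix splitting iterative methods for implicit complementarity problems. J. Inequal. Appl. (2018). doi:10.1186/s13660-017-1593-7
6. Li, C-L, Hong, J-T: Modulus-based synchronous multisplitting iteration methods for an implicit complementarity problem. East Asian J. Appl. Math. **7**, 363-375 (2017)
7. Wang, Y, Yin, J-F, Dou, Q-Y, Li, R: Two-step modulus-based matrix splitting iteration methods for a class of implicit complementarity problems. Numer. Math. Theory Methods Appl. **12**, 867-883 (2019)
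8. Zheng, H, Vong, S: A modified modulus-based matrix splitting iteration method for solving implicit complementarity problems. Numer. Algorithms **82**, 573-592 (2019)
9. Wu, S, Li, L: New modulus-based matrix splitting methods for implicit complementarity problem. Numer. Algorithms **90**, 1735-1754 (2022)
10. Kumar, B, Deepmala, Das, AK: More on modulus based iterative method for solving implicit complementarity problem. arXiv:2303.12519 (2023)
11. Lions, P-L, Mercier, B: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964-979 (1979)
12. Chen, K, Sun, D, Yuan, Y, Zhang, G, Zhao, X: Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807 (2025)
13. Wachsmuth, G: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
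14. Shamir, O, Zhang, T: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: Proceedings of the 30th International Conference on Machine Learning, pp. 71-79 (2013)
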